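# EXACT LARGE-DEVIATIONS MINIMAXITY IN NONPARAMETRIC REGRESSION FOR $L_p$ LOSSES

Claude

*Autonomous unpublished manuscript*

Korostelev (1996) found the minimax exponent of the probability of a large error in Gaussian Hölder regression, at a point and in the sup-norm. We extend his result to $L_p$ losses, $2<p\le\infty$, for every smoothness and dimension. The threshold must be bounded and dominate the usual rate of convergence, and observations must be available outside the estimation window. For finite $p$ we also require that the threshold vanish or the window grow. The exponent is then the one suggested by the two-point bound, but with the Hölder constant doubled. One estimator attains it for all these finite $p$ and thresholds, whereas on a fixed window linear estimators have efficiency zero. For $p\to\infty$ we find the transition to Korostelev's exponent. For vanishing thresholds and bounded regression functions, the exponent is also obtained for noise whose log-density has a bounded continuous second derivative.

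## 1. Introduction

Suppose that a function $f$ on $R^d$ is observed on a grid with $n$ points per unit volume:

$$Y_i=f(x_i)+\xi_i,\qquad x_i=n^{-1/d}i,\quad i\in Z^d. \tag{1}$$

Except in Section 4, the $\xi_i$ are independent $N(0,\sigma^2)$ variables. Fix $\gamma>0$ and write $\gamma=k+\alpha$, with $k$ an integer and $0<\alpha\le1$. Using the operator norm for derivatives, put

$$[f]=\sup_{s\ne t}\frac{\|\nabla^kf(s)-\nabla^kf(t)\|}{|s-t|^\alpha},\qquad \Sigma(L)=\{f\in C^k(R^d):[f]\le L\}.$$

We estimate $f$ on the window $Q=[0,T]^d$ from all the observations (1), and study the risk

$$\beta_n(p,c,T)=\inf_{\hat f}\sup_{f\in\Sigma(L)}\frac1n\log P_f\big(\|\hat f-f\|_{L_p(Q)}>c\big). \tag{2}$$

For $p=\infty$ the norm is the supremum.

This criterion is due to Korostelev (1996). For $d=1$ he found its limit at a point and in the sup-norm, by matching a kernel estimator with a two-point lower bound. He also stated the answer for $p=2$, without proof. Pointwise estimation in non-Gaussian noise was treated by Korostelev and Leonov (1996) for small thresholds, and by Korostelev and Spokoiny (1996) for Lipschitz functions. Puhalskii and Spokoiny (1998) developed a general theory that reduces such limits to a minimax problem in a limiting experiment. Ma, Verchand and Samworth (2024) determine the related minimax quantiles in several models up to constant factors. To our knowledge, the exponent has not been evaluated for any $2<p<\infty$.

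In this range neither kernel estimators nor two-point bounds give the answer. For example, let $\gamma=d=1$, fix $c>0$ and $2<p<\infty$, and let $T_n\to\infty$ with $T_n=o(n^{p/3})$. We show that

$$\lim_{n\to\infty}\beta_n(p,c,T_n)=-\frac{\big((p+1)Lc^p\big)^{3/(p+1)}}{6L\sigma^2}. \tag{3}$$

As $p\to\infty$ this tends to one half of Korostelev's value $-c^3/(3L\sigma^2)$.

Section 2 proves a general formula that contains both values and the transition between them. Section 3 constructs one estimator that is efficient for all finite $p$, and shows that linear estimators fail. Section 4 treats non-Gaussian noise, and Section 5 discusses the results and their limits.

The link with optimal recovery comes from Micchelli and Rivlin (1977) and Donoho (1994). Combining least squares with interpolation inequalities to obtain $L_p$ rates goes back to Nemirovski (1985) and Nemirovski, Polyak and Tsybakov (1985). Lemma 1 is in the spirit of the concentration-compactness method of Lions (1984).

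Below, $\|\cdot\|_p$ is the norm on $R^d$, $B(t,s)$ is a ball, and $C$ denotes positive constants independent of $n$ and $f$.

## 2. Asymptotic minimaxity for $L_p$ losses

For $2<p\le\infty$ define

$$A_p=\sup\{\|g\|_p:[g]\le1,\ \|g\|_2\le1\},\qquad \kappa=\kappa(p)=\frac{2\gamma+d}{\gamma+d/p}.$$

The constant $A_p$ is finite by (8) below. Rescaling the argument and the values of $g$ gives

$$\omega(H,r):=\sup\{\|g\|_p:[g]\le H,\ \|g\|_2\le r\}=A_pH^{1-2/\kappa}r^{2/\kappa}. \tag{4}$$

The loss, the threshold and the window may depend on $n$. Put

$$q_n=\min(p_n,\log n),\qquad \delta_n=T_n^{d/p_n}(q_n/n)^{\gamma/(2\gamma+d)},\qquad h_n=c_n^{1/(\gamma+d/p_n)},\qquad \tau_n=T_n/h_n.$$

We make the following assumptions.

- **(A1)** The sequence $p_n\in(2,\infty]$ either equals a constant $p<\infty$ or tends to $p=\infty$. The thresholds $c_n>0$ are bounded, and $1\le T_n\le n^C$.
- **(A2)** $c_n/\delta_n\to\infty$.
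- **(A3)** $\tau_n^{d/p_n}\to\lambda\in[1,\infty]$, and $\lambda=\infty$ if $p<\infty$.

For a fixed window and loss, $\delta_n$ is the usual minimax rate [Stone (1982)]. For finite $p$, (A3) holds whenever $c_n\to0$ or $T_n\to\infty$.

**THEOREM 1.** *Under* (A1)–(A3),

$$\lim_{n\to\infty}\frac{\beta_n(p_n,c_n,T_n)}{c_n^{\kappa(p_n)}}=-\frac{\Gamma}{2\sigma^2},\qquad \Gamma=A_p^{-\kappa}L^{2-\kappa}\min\Big\{1,\ 2^{2-\kappa}\Big(1+\frac1\lambda\Big)^{\kappa}\Big\}, \tag{5}$$

*where $\kappa=\kappa(p)$. In particular, $\Gamma=A_p^{-\kappa}(2L)^{2-\kappa}$ for $2<p<\infty$.*

Korostelev's sup-norm theorem is the case $d=1$, $p_n=\infty$, $T_n=1$, $c_n=c$. There $\lambda=1$, and $A_\infty$ is his $\psi_*(0)$.

The proof rests on four lemmas. Write $s_n=nc_n^{\kappa(p_n)}=nh_n^{2\gamma+d}$. Since $h_n$ is bounded, $\tau_n$ is bounded away from zero, and

$$s_n/q_n=\big(\tau_n^{d/p_n}c_n/\delta_n\big)^{(2\gamma+d)/\gamma}\to\infty. \tag{6}$$

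Consequently $nh_n^d\to\infty$ and $\tau_n\le n^C$. By (4),

$$r^2<\Gamma\quad\Longleftrightarrow\quad \omega(L,r)<1\ \text{ and }\ \omega(2L,r)<1+1/\lambda, \tag{7}$$

while $r^2>\Gamma$ means that at least one of these two inequalities is strictly reversed.

We need two elementary bounds. On $B(t,s)$ a function $g$ differs from its Taylor polynomial at $t$ by at most $[g]s^\gamma$. Equivalence of norms on polynomials therefore gives

$$\|\nabla^jg(t)\|\le C\big(s^{\gamma-j}[g]+s^{-j-d/2}\|g\|_{L_2(B(t,s))}\big),\qquad 0\le j\le k. \tag{8}$$

Next, let $0\le\chi\le1$ be smooth, with derivatives of orders $1,\dots,k+1$ bounded by $\epsilon\le1$. If the derivatives of $g$ of orders $0,\dots,k$ are bounded by $M$ on the support of $\chi$, then

$$[\chi g]\le[g]+CM\epsilon^\alpha. \tag{9}$$

Indeed, $\nabla^k(\chi g)-\chi\nabla^kg$ has supremum and Lipschitz constant at most $CM\epsilon$. Moreover, if $\chi(t)\ne0$, the increment of $\chi\nabla^kg$ between $s$ and $t$ is at most $[g]|s-t|^\alpha+M\min(1,\epsilon|s-t|)$.

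Fix a smooth function $0\le\varphi\le1$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. The first lemma shows that (4) can be localized and is stable under perturbations that are small in $L_p$.

**LEMMA 1.** *Let $2<p\le\infty$ and $H,r,\eta>0$. There are $\varepsilon,R>0$ with the following property. Let $G$ be a Borel set and $G^R$ its $R$-neighborhood. If $[g]\le H$ and $g=v+u$ on $G^R$, where $\|v\|_{L_2(G^R)}\le r$ and $\|u\|_{L_p(G^R)}\le\varepsilon$, then*

$$\|g\|_{L_p(G)}\le\omega(H,r)+\eta.$$

PROOF. For $a>0$ we have $\min(|g|,a)\le|u|+\min(|v|,a)$. Hence

$$\|\min(|g|,a)\|_{L_p(G)}\le\varepsilon+a^{1-2/p}r^{2/p}. \tag{10}$$

Fix $a$ so that the last term is below $\eta/3$, and let $G_1=\{t\in G:|g(t)|>a\}$.

By (8) with a small $s$, there is $w=w(a,H)>0$ such that $\|g\|_{L_2(B(t,1))}\ge2w$ for $t\in G_1$. If $\varepsilon$ is small, $u$ has $L_2$ norm at most $w$ on every unit ball in $G^R$. Thus $\|v\|_{L_2(B(t,1))}\ge w$ for $t\in G_1$. A maximal $2$-separated subset $t_1,\dots,t_J$ of $G_1$ therefore has $J\le r^2/w^2$ points.

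For $R\ge5$ put

$$\chi(t)=1-\prod_{j\le J}\Big(1-\varphi\Big(\frac{t-t_j}{R-1}\Big)\Big).$$

This function equals $1$ on $G_1$. Its support has volume at most $CR^d$, and its derivatives of orders $1,\dots,k+1$ are at most $C/R$. On unit balls centered in the support, $g$ has $L_2$ norm at most $r+w$. So (8), (9) and Hölder's inequality give

$$[\chi g]\le H+CR^{-\alpha},\qquad \|\chi g\|_2\le r+(CR^d)^{1/2-1/p}\varepsilon$$

for large $R$, with $C$ independent of $R$, $\varepsilon$ and $G$. Choose $R$ large and then $\varepsilon<\eta/3$ small. By (4), $\|g\|_{L_p(G_1)}\le\|\chi g\|_p\le\omega(H,r)+\eta/3$. On $G\setminus G_1$ use (10). □

We now define a pilot estimator. Let $b$ be the least multiple of $n^{-1/d}$ that is at least $(q_n/n)^{1/(2\gamma+d)}$. Partition $R^d$ into half-open cubic cells of side $b$. Each contains $m=nb^d\to\infty$ design points, and $(q_n/m)^{1/2}\le b^\gamma$. For a constant $K\ge2$, let $D$ be the union of the cells that meet $[-KT_n,KT_n]^d$.

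Let $\Pi$ denote least squares fitting, on each cell of $D$, by polynomials of degree at most $k$. The pilot is $\tilde f=\Pi Y$. Write $|y|_j^2$ for the average of $y_i^2$ over the design points of cell $j$. Convergence of Riemann sums shows that, uniformly over these polynomials $P$,

$$b^{-d}\int_{\text{cell }j}P^2=(1+o(1))|P|_j^2,\qquad \sup_{\text{cell }j}|P|\le C|P|_j. \tag{11}$$

By Taylor's formula it follows that $|\Pi f-f|\le Cb^\gamma$ on $D$ for $f\in\Sigma(L)$. All distances to sets below are taken in $L_2(D)$.

**LEMMA 2.** *Let $U\subset L_2(D)$ be closed, and suppose that $P_f(\tilde f-f\in U)\ge1/2$ for all $f\in\Sigma(L)$. Then, uniformly in $f\in\Sigma(L)$ and $t>0$,*

$$P_f\big(\operatorname{dist}(\tilde f-f,U)>t\big)\le\exp\Big(-(1-o(1))\frac{nt^2}{2\sigma^2}\Big). \tag{12}$$

*For a large constant $M$, the assumption holds with*

$$U=\{u:\|u\|_{L_{p_n}(D)}\le M\delta_n\}. \tag{13}$$

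PROOF. We use the Gaussian isoperimetric inequality [Borell (1975)]: if a Borel set has $N(0,\sigma^2\mathrm{Id})$-probability at least $1/2$, its Euclidean $a$-neighborhood has probability at least $1-e^{-a^2/2\sigma^2}$. Apply it to the set of noise vectors for which $\tilde f-f\in U$. By (11), $\Pi$ has norm at most $(1+o(1))n^{-1/2}$ from $\ell_2$ to $L_2(D)$. This gives (12).

The variables $m|\Pi\xi|_j^2/\sigma^2$ are chi-square with a fixed number of degrees of freedom. Use their moments if $p_n\le\log n$, and their maximum over the at most $n^C$ cells otherwise. With (11), this gives

$$E\|\Pi\xi\|_{L_{p_n}(D)}\le C|D|^{1/p_n}(q_n/m)^{1/2}\le C\delta_n.$$

The bias also has norm at most $C\delta_n$, so Markov's inequality proves the last assertion. □

For a bounded, closed, convex and symmetric set $U\subset L_2(D)$, define

$$f^*\in\arg\min_{g\in\Sigma(L)}\operatorname{dist}(\tilde f-g,U). \tag{14}$$

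By (8) and the Arzelà–Ascoli theorem, subsets of $\Sigma(L)$ that are bounded in $L_2(D)$ are relatively compact for locally uniform convergence. Hence the minimum is attained, and we take a measurable selection.

**LEMMA 3.** *Let $0<r<\Gamma^{1/2}$. There is $K$ for which the following holds. Let $U=U_n$ be as in* (14), *with $\sup_{u\in U}\|u\|_{L_{p_n}(D)}=o(c_n)$, and let $\tilde f$ be any pilot that is polynomial of degree at most $k$ on the cells. There is an estimator $\hat f$ such that, for large $n$ and all $f\in\Sigma(L)$,*

$$\operatorname{dist}(\tilde f-f,U)\le r(s_n/n)^{1/2}\quad\Longrightarrow\quad\|\hat f-f\|_{L_{p_n}(Q)}\le c_n.$$

*If $p<\infty$, one may take $K=2$ and $\hat f=f^*$.*

PROOF. Replace every function $g$ by $h_n^{-\gamma}g(h_n\,\cdot)$. This preserves $[g]$, divides $L_2$ norms by $(s_n/n)^{1/2}$, and divides $L_{p_n}$ norms by $c_n$. In these units the threshold is $1$, the window is $Q'=[0,\tau_n]^d$, and $D$ contains the $(K-1)\tau_n$-neighborhood of $Q'$. Elements of $U$ have $L_{p_n}$ norm at most $\varepsilon_n\to0$. The hypothesis becomes

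$$\tilde f-f=v_0+u_0,\qquad\|v_0\|_{L_2(D)}\le r,\quad u_0\in U.$$

For some $u^*\in U$, the function $f^*+u^*$ is the Hilbert space projection of $\tilde f$ on the convex set $\Sigma(L)+U$. It is therefore no farther from $f+u_0$ than $\tilde f$ is. Thus $e=f^*-f$ satisfies

$$[e]\le2L,\qquad e=v+u,\qquad\|v\|_{L_2(D)}\le r,\qquad\|u\|_{L_{p_n}(D)}\le2\varepsilon_n. \tag{15}$$

If $p<\infty$, then $\omega(2L,r)<1$ and $\tau_n\to\infty$. Lemma 1 with $G=Q'$ completes the proof in this case.

Now let $p=\infty$. By (7), there are $z<1$, $y\ge0$ and $\eta>0$ such that

$$\omega(L,r+\eta)+\eta\le z,\qquad\omega(2L,r+2\eta)+\eta\le z+y,$$

where $\lambda y<1$ if $\lambda<\infty$, and $y=0$ if $\lambda=\infty$. Lemma 1, with $G=\{t\}$ and $u=0$, provides $R$ such that

$$\begin{aligned}[g]\le L,\quad\|g\|_{L_2(B(t,R))}\le r+\eta\quad&\Longrightarrow\quad|g(t)|\le z,\\ [g]\le2L,\quad\|g\|_{L_2(B(t,R))}\le r+2\eta\quad&\Longrightarrow\quad|g(t)|\le z+y.\end{aligned} \tag{16}$$

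Choose $K$ with $(K-1)\tau_n\ge R$. For large $n$, every element of $U$ has $L_2$ norm at most $\eta/2$ on each ball $B(t,R)$, $t\in Q'$.

Let $S=\{g\in\Sigma(L):\operatorname{dist}(\tilde f-g,U)\le r\}$. Let $S^+(t)$ and $S^-(t)$ be the maximum and minimum of $g(t)$ over $S$. By compactness they are continuous in $t$ and semicontinuous in $\tilde f$. Define

$$\hat f=\min\big\{\max(f^*,S^+-z),\ S^-+z\big\},$$

with $\hat f=f^*$ if $S$ is empty. Under our hypothesis $f\in S$. The first line of (16), applied to $(g-g')/2$ for $g,g'\in S$, gives $S^+-z\le S^-+z$. Hence $|\hat f-f|\le z$ on $Q'$.

Let $X$ be the set of $t\in Q'$ with $\|v_0\|_{L_2(B(t,R))}>\eta$. Fubini's theorem gives $|X|\le|B(0,R)|r^2/\eta^2$. For $t\in Q'\setminus X$ and $g\in S$, we have $\|g-f\|_{L_2(B(t,R))}\le r+2\eta$. By the second line of (16), $S^+-z\le f+y$ and $S^-+z\ge f-y$ at such points. It follows that

$$|\hat f-f|\le\max\{\min(|e|,z),\,y\}\quad\text{on }Q'\setminus X.$$

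Bounding $\min(|e|,z)$ as in (10) by means of (15), we obtain

$$\|\hat f-f\|_{L_{p_n}(Q')}\le3^{1/p_n}\max\big\{z|X|^{1/p_n},\ 2\varepsilon_n+z^{1-2/p_n}r^{2/p_n},\ y\tau_n^{d/p_n}\big\}.$$

The upper limit of the right-hand side is less than $1$, uniformly in $f$ and the data. □

For the lower bound we take a function with many downward bumps and turn one of them upward. The change may have Hölder constant $2L$, and an estimator cannot afford to guard against it at every location.

**LEMMA 4.** *Let $r>\Gamma^{1/2}$. For large $n$ there are compactly supported $f_0,\dots,f_N\in\Sigma(L)$, with $\log N=o(s_n)$ and $|f_j|\le Ch_n^\gamma$, such that:*

(i) *no function is within $L_{p_n}(Q)$-distance $c_n$ of all the $f_j$;*

(ii) $\sum_i(f_j(x_i)-f_0(x_i))^2\le r^2s_n$ *for every $j$.*

PROOF. Use the units of the preceding proof. If $\omega(H,r)>z$, there is a compactly supported $g$ with

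$$[g]<H,\qquad\|g\|_2<r,\qquad\|g\|_p>z. \tag{17}$$

Indeed, (4) supplies such a function without the support condition. Its derivatives are bounded by (8), so by (9) we may multiply it by $\varphi(\cdot/R)$ with $R$ large.

Since $\omega(L,r)\le\omega(2L,r)\le2\omega(L,r)$, one of the following two cases occurs.

*Case 1: $p=\infty$ and $\omega(L,r)>1$.* Take $g$ from (17) with $H=L$ and $z=1$, translated so that $|g(0)|>1$. The window $Q'$ contains a fixed cube with vertex $0$, so $\|g\|_{L_{p_n}(Q')}>1$ for large $n$. The functions $f_0=0$, $f_1=g$, $f_2=-g$ satisfy (i).

*Case 2: $\lambda>1$ and $\omega(2L,r)>1+1/\lambda$.* Here $p_n<\infty$ for large $n$. Choose $\mu\in(1,\lambda)$ with $\omega(2L,r)>1+1/\mu$, and take $g$ from (17) with $H=2L$ and $z=1+1/\mu$. Then $\|g\|_{p_n}>1+1/\mu$ for large $n$.

Put $N=\lceil\mu^{p_n}\rceil$. By (A3), $\tau_n^d/N\to\infty$. Hence $\log N\le C\min(p_n,\log n)=o(s_n)$ by (6). Moreover, there are translates $g_1,\dots,g_N$ of $g$ whose supports lie in $Q'$, at mutual distances at least $(\sup\|\nabla^kg\|/L)^{1/\alpha}$.

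Every sum $\frac12\sum_j\pm g_j$ belongs to $\Sigma(L)$. For two points in different supports this follows from the separation, and for all other pairs from $[g]<2L$. Define

$$f_0=-\frac12\sum_{j=1}^Ng_j,\qquad f_j=f_0+g_j.$$

Suppose that $\|F-f_0\|_{L_{p_n}(Q')}\le1$. On the support of some $g_j$, the norm of $F-f_0$ is then at most $N^{-1/p_n}\le1/\mu$. Therefore $\|F-f_j\|_{L_{p_n}(Q')}\ge\|g\|_{p_n}-1/\mu>1$, which proves (i).

Return to the original units. In both cases the sum in (ii), for $j\ge1$, is a Riemann sum equal to $nh_n^{2\gamma+d}(\|g\|_2^2+o(1))$. This holds uniformly in $j$, because $g$ is uniformly continuous and $nh_n^d\to\infty$. □

PROOF OF THEOREM 1. Lemmas 2 and 3, with the set (13), show that the upper limit in (5) is at most $-r^2/(2\sigma^2)$ for every $r<\Gamma^{1/2}$.

Now let $r>\Gamma^{1/2}$ and $\eta>0$. Under $P_{f_0}$, the log-likelihood ratio of $f_j$ to $f_0$ is $N(-V/2,V)$ with $V\le r^2s_n/\sigma^2$. Hence

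$$P_{f_0}\Big(\log\frac{dP_{f_j}}{dP_{f_0}}<-\Big(\frac{r^2}{2\sigma^2}+\eta\Big)s_n\Big)\le e^{-s_n/C}\le\frac1{2(N+1)} \tag{18}$$

for large $n$. For any estimator, the events $\mathcal A_j=\{\|\hat f-f_j\|_{L_{p_n}(Q)}>c_n\}$ cover the sample space, by (i). One of them has $P_{f_0}(\mathcal A_j)\ge1/(N+1)$, and for that $j$,

$$P_{f_j}(\mathcal A_j)\ge\frac1{2(N+1)}\exp\Big(-\Big(\frac{r^2}{2\sigma^2}+\eta\Big)s_n\Big).$$

Since $\log N=o(s_n)$, it remains to let $r\downarrow\Gamma^{1/2}$ and $\eta\downarrow0$. □

When $p_n=\infty$ and $c_n=c$, the functions in Case 1 differ by more than $2c$ at the origin, and they can be scaled to be bounded by any $B>c$. The proof thus also covers Korostelev's pointwise theorems and his bounded classes.

**EXAMPLE.** Let $\gamma=d=1$ and $2<p<\infty$. Then triangles are extremal in (4). To see this, let $[g]\le1$, and choose $a$ so that $(a-|t|)^+$ has the same $L_2$ norm as $g$. Put $\nu(s)=|\{|g|>s\}|$.

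The Lipschitz condition gives $\nu(s)\ge\nu(s')+2(s'-s)$ for $0<s<s'<\max|g|$. Hence $\max|g|\le a$, and $\nu(s)-2(a-s)^+$ changes sign at most once, from positive to negative. Its integral against $s$ is zero, so its integral against $s^{p-1}$ is nonpositive. Thus the triangle has the larger $L_p$ norm.

A triangle of height $a$ and slope $2L$ has $\|g\|_2^2=a^3/(3L)$ and $\|g\|_p^p=a^{p+1}/((p+1)L)$. Theorem 1 now gives (3).

## 3. Simultaneous minimaxity and linear estimators

For finite $p$, the estimator (14) depends on the loss only through $b$ and $U$. This dependence can be removed.

**THEOREM 2.** *Let $1\le T_n\le n^C$. There is an estimator $f^*$, depending neither on $p$ nor on the threshold, with the following properties.*

(a) *For every $2<p<\infty$ and every sequence $c_n$ satisfying* (A1)–(A3) *with $p_n=p$,*

$$\lim_{n\to\infty}\sup_{f\in\Sigma(L)}\frac1{nc_n^\kappa}\log P_f\big(\|f^*-f\|_{L_p(Q)}>c_n\big)=-\frac{A_p^{-\kappa}(2L)^{2-\kappa}}{2\sigma^2}.$$

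(b) *If $T_n=1$, $1\le p\le2$, $c_n\to0$ and $n^{\gamma/(2\gamma+d)}c_n\to\infty$, then $c_n^{-2}\beta_n(p,c_n,1)\to-1/(2\sigma^2)$, and $f^*$ attains this limit.*

PROOF. Define $b$ with $1$ in place of $q_n$, take $K=2$, and use (14) with

$$U=\Big\{u:\int_D\exp\big(u^2/(Mb^\gamma)^2\big)\le4|D|\Big\}.$$

This set is convex and symmetric, and it is closed by Fatou's lemma. At each point, $\tilde f-f$ is Gaussian with mean and standard deviation $O(b^\gamma)$. For a large constant $M$, the expectation of the integral at $u=\tilde f-f$ is therefore at most $2|D|$. By Markov's inequality and the first part of Lemma 2, (12) holds.

For each finite $p$, elements of $U$ have $L_p(D)$ norm at most $C_pT_n^{d/p}b^\gamma$. Lemma 3 and the lower bound of Theorem 1 give (a).

In (b), the projection argument leading to (15) gives

$$\|f^*-f\|_{L_p(Q)}\le\|f^*-f\|_{L_2(D)}\le\operatorname{dist}(\tilde f-f,U)+Cb^\gamma.$$

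The upper bound follows from (12). For any $r>1$, choose a smooth $g$ supported in $Q$ with $\|g\|_p>1$ and $\|g\|_2<r$. For large $n$, the functions $0$ and $\pm c_ng$ lie in $\Sigma(L)$ and satisfy (i) and (ii) of Lemma 4 with $s_n=nc_n^2$. The lower bound follows as in Theorem 1. □

Call an estimator *linear* if $\hat f=w+\Lambda Y$, where $w\in L_p(Q)$ and $\Lambda$ maps a finite set of observations linearly into $L_p(Q)$. Such estimators miss even the order of the exponent.

**THEOREM 3.** *Let $T=1$, $2<p<\infty$, $c_n\to0$ and $n^{\gamma/(2\gamma+d)}c_n\to\infty$. For large $n$, every linear estimator satisfies*

$$\sup_{f\in\Sigma(L)}P_f\big(\|\hat f-f\|_{L_p(Q)}>c_n\big)\ge\tfrac14\exp(-Cnc_n^{\kappa'}),\qquad\kappa'=2+\frac{d(p-2)}{p\gamma}>\kappa.$$

PROOF. Write $c=c_n$, and let $\|\cdot\|$ be the norm of $L_p(Q)$. By symmetry of the noise,

$$\|F\|>c\quad\Longrightarrow\quad P(\|F+\Lambda\xi\|>c)\ge1/2. \tag{19}$$

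We may assume that the maximal error probability is below $1/2$. Then $\|w+\Lambda f-f\|\le c$ on $\Sigma(L)$. Applying this to $0$ and to $\pm f$ gives $\|w\|\le c$ and $\|\Lambda f-f\|\le c$.

Fix a smooth $g\ne0$ supported inside the unit cube, so small that all signed sums of its integer translates lie in $\Sigma(L)$. Let $a$ be the least reciprocal of an integer with $a^\gamma\|g\|_p\ge2c$. Then $a\asymp c^{1/\gamma}$. Divide $Q$ into $a^{-d}$ cubes $Q_j$ of side $a$, and let $g_j=a^\gamma g(\cdot/a-j)$ be the bump on $Q_j$.

Average $\|\Lambda f-f\|^p$ over $f=\sum_j\pm g_j$ with independent random signs. Jensen's inequality on each cube gives

$$\sum_j\|\Lambda g_j-g_j\|^p_{L_p(Q_j)}\le c^p.$$

One of the terms is at most $c^pa^d$. Since $\|g_j\|\ge2ca^{d/p}$, for this $j$ we have $\|\Lambda g_j\|\ge ca^{d/p}$.

Put $F=3a^{-d/p}g_j$, so that $\|w+\Lambda F\|\ge2c$. By (19), the event $\mathcal A=\{\|\hat f\|>c\}$ has probability at least $1/2$ when the regression function is $F$. The Cauchy–Schwarz inequality yields

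$$\tfrac14\le P_0(\mathcal A)\exp\Big(\sigma^{-2}\sum_iF(x_i)^2\Big).$$

Since $na^d\to\infty$, the sum is at most $Cna^{2\gamma+d-2d/p}\le Cnc^{\kappa'}$. Finally, $\mathcal A$ is the error event for $f=0$. □

## 4. Asymptotic minimaxity for non-Gaussian noise

Now let the $\xi_i$ be i.i.d. with a known density $e^{\ell}$, where $\ell\in C^2(R)$ and $\ell''$ is bounded. The logistic, Student and Cauchy laws are examples. Let $I=E\ell'(\xi)^2$ be the Fisher information. In (2), replace $\Sigma(L)$ by $\Sigma(L,B)=\{f\in\Sigma(L):\sup|f|\le B\}$, where $0<B<\infty$.

**THEOREM 4.** *In this model, if* (A1)–(A3) *hold and $c_n\to0$, then*

$$\lim_{n\to\infty}c_n^{-\kappa(p_n)}\beta_n(p_n,c_n,T_n)=-I\,\Gamma/2.$$

PROOF. Here $h_n\to0$ and $s_n=o(n)$. Integrating the inequality $e^{\ell(x+t)}\ge e^{\ell(x)+t\ell'(x)-Ct^2}$ gives $Ee^{t\ell'(\xi)}\le e^{Ct^2}$ for all $t$. Thus $\ell'(\xi)$ is centered and sub-Gaussian, and $0<I<\infty$. Integration by parts gives $E\ell''(\xi)=-I$.

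*Upper bound.* Fix $\sigma_1^2>1/I$. By Lemma 3, it suffices to construct a pilot that satisfies (12) for the set (13), with $\sigma_1$ in place of $\sigma$ and an additional term $e^{-n/C}$.

Approximate $-\ell'/I$ in $L_2(e^\ell dx)$ by a smooth compactly supported function, then center and normalize it. This gives a bounded $\psi$, with bounded first and second derivatives, such that

$$E\psi(\xi)=0,\qquad E\psi'(\xi)=1,\qquad\sigma_0^2:=E\psi(\xi)^2<\sigma_1^2.$$

Let $\Psi'=\psi$, and let $\eta,\zeta>0$ be small constants to be chosen.

The class $\Sigma(L,B)$ is uniformly equicontinuous by (8). Take sample medians over cubes of a small fixed side, subtract the median of $\xi$, and call the result $f^\circ$. By Hoeffding's inequality and a union bound, the event $\Omega=\{\sup_D|f^\circ-f|\le\zeta\}$ has probability at least $1-e^{-n/C}$.

On each cell, let $\tilde f$ be a measurable minimizer of $\sum_i\Psi(Y_i-P(x_i))$ over polynomials $P$ of degree at most $k$ satisfying $|P-f^\circ|\le2\zeta$ on that cell. Put $\tilde f=0$ there if no such polynomial exists. On $\Omega$, for large $n$, the polynomial $\Pi f$ is admissible, and $\Delta=\tilde f-\Pi f$ satisfies $|\Delta|\le4\zeta$.

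The constraint is convex, so the first-order condition gives $\sum_i\psi(Y_i-\tilde f(x_i))\Delta(x_i)\ge0$ on each cell. Expanding $\psi$ at $\xi_i$, we obtain on cell $j$

$$\frac1m\sum_i\psi'(\xi_i)\Delta(x_i)^2\le\big(V_j+Cb^\gamma+C\zeta|\Delta|_j\big)|\Delta|_j,\qquad V_j=|\Pi\psi(\xi)|_j, \tag{20}$$

with $C$ independent of $\eta$ and $\zeta$.

Let $\Omega_j$ be the event that $m^{-1}\sum_i\psi'(\xi_i)P(x_i)^2\ge(1-\eta)|P|_j^2$ for all $P$ of degree at most $k$. An orthonormal polynomial basis is bounded by (11). Hoeffding's inequality for the matrix entries in this basis gives $P(\Omega_j^c)\le Ce^{-m/C_\eta}$. Put

$$W_j=\min\{V_j/(1-2\eta),\,4\zeta\}\ \text{ on }\Omega_j,\qquad W_j=4\zeta\ \text{ otherwise}.$$

These variables are independent. If $C\zeta\le\eta<1/4$, then (20) shows that $|\Delta|_j\le W_j+Cb^\gamma$ on $\Omega$.

Apply Bernstein's inequality to an $\eta$-net of the unit sphere of polynomials. For $0<x<4\zeta$ this gives

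$$P(W_j>x)\le C_\eta\exp\Big(-\frac{m(1-3\eta)^2x^2}{2\sigma_0^2+C\zeta}\Big)+Ce^{-m/C_\eta}.$$

For $x\ge4\zeta$ the probability is zero. Fix $\sigma_2\in(\sigma_0,\sigma_1)$, and choose first $\eta$ and then $\zeta$ small. We obtain $P(W_j>x)\le Ce^{-mx^2/2\sigma_2^2}$ for all $x>0$.

Consequently, on an enlarged probability space, $W_j\le Cm^{-1/2}+|Z_j|$ with independent $Z_j\sim N(0,\sigma_1^2/m)$. Let $Z$ be the step function with values $Z_j$. The proof of Lemma 2, with polynomials of degree zero, shows the following. Outside an event of probability $e^{-nt^2/2\sigma_1^2}$, we can write $Z=Z'+Z''$ with step functions satisfying

$$\|Z'\|_{L_{p_n}(D)}\le C\delta_n,\qquad\|Z''\|_{L_2(D)}\le t.$$

Recall that $m^{-1/2}\le b^\gamma$. On $\Omega$ we may therefore split $\Delta$, on each cell, into two scalar multiples $\Delta'+\Delta''$ with $|\Delta'|_j\le Cb^\gamma+|Z_j'|$ and $|\Delta''|_j\le|Z_j''|$. By (11), $\Delta'+\Pi f-f$ belongs to (13) for large $M$, and $\|\Delta''\|_{L_2(D)}\le(1+o(1))t$. This is the required bound for the pilot.

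*Lower bound.* The functions of Lemma 4 belong to $\Sigma(L,B)$ for large $n$. Put $t_i=f_j(x_i)-f_0(x_i)$, so that $\max_i|t_i|\to0$. Under $P_{f_0}$, the log-likelihood ratio is the sum of the independent terms

$$\ell(\xi_i-t_i)-\ell(\xi_i)=-t_i\ell'(\xi_i)+t_i^2\vartheta_i.$$

Here $|\vartheta_i|\le C$, and $E\vartheta_i=-I/2+o(1)$ uniformly, by dominated convergence. After centering, each term is sub-Gaussian with variance parameter $Ct_i^2$. Thus (18) holds with $I$ in place of $\sigma^{-2}$, and the rest of the proof of Theorem 1 applies. □

## 5. Discussion

By (4), two functions of $\Sigma(L)$ at $L_p$-distance more than $2c$ are at $L_2$-distance more than $2(A_p^{-\kappa}L^{2-\kappa}c^\kappa)^{1/2}$. The two-point method therefore suggests the constant $A_p^{-\kappa}L^{2-\kappa}$. For finite $p>2$, Theorem 1 shows that this is too large by the factor $2^{\kappa-2}$. When $p_n\to\infty$, the two-point constant is correct exactly when

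$$\lambda\le\big(2^{d/(2\gamma+d)}-1\big)^{-1}.$$

Beyond this critical value the constant decreases continuously, to $2^{-d/\gamma}$ times its sup-norm value at $\lambda=\infty$.

Korostelev pointed out that his efficient estimators are inconsistent, because their bandwidth is tied to $c$. Finite $p$ involves no such conflict. Letting $n^{\gamma/(2\gamma+d)}c_n$ grow arbitrarily slowly in Theorem 2 shows that, on the unit cube, $f^*$ also attains the optimal rate in probability in every $L_p$, $p<\infty$. Linear estimators attain this rate too, so the loss described in Theorem 3 is not visible in the rate.

The case in which $p\in(2,\infty)$, $c$ and $T$ are all fixed is not settled here. Only boundedly many bumps then fit in the window, and our results give the exponent only in the limit of small $c$ or large $T$. We have also assumed that $\gamma$ and $L$ are known and, as Korostelev did, that there are observations outside the window.
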